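# Nearly Tight Weighted Load Balancing via Randomized Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Randomized Local Search (RLS) with $n$ identical bins and $m$ balls of arbitrary positive weights. Every ball wakes up at rate 1, samples a uniformly random bin, and migrates if this lowers the load it experiences. Goldberg (2004) bounded the time to reach a Nash equilibrium by a polynomial in $n$, $m$ and the largest integer weight. Berenbrink, Kling, Liaw and Mehrabian (2017) settled the case of unit weights and asked whether weighted balls behave similarly.

For $m>n$, we prove that RLS reaches an exact Nash equilibrium in expected time $O(nm\ln n\ln m)$, whatever the weights. For $m\ge 2n$ there are (exponentially spread) weights that require time $\Omega(nm)$, so the bound is tight up to the logarithmic factors. Balancing the loads is faster: all loads are within less than the largest weight $w_{\max}$ of the average after expected time $O(\ln n+n^2w_{\max}/W)$, where $W$ is the total weight. This extends the tight expectation bound for unit weights to all weights.

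## 1 Introduction

Suppose that $m$ users share $n$ identical resources. Each user has a weight, occupies one resource, and suffers the total weight on that resource. This is the KP-model [3] with identical links. A basic question is how long uncoordinated selfish users need to reach a state in which none of them wants to migrate.

For identical users, such an equilibrium is just a perfectly balanced state, and the question is well understood [1]. With weights the two goals differ. Loads can be almost equal while light users still want to move, and their moves can make a heavy user unhappy again. Sequences of improving moves can be superpolynomially long [5, 6], and a single move may achieve arbitrarily little.

### 1.1 Protocol and Results in a Nutshell

In *Randomized Local Search* (RLS), each user wakes up at rate 1, inspects one uniformly random resource, and migrates if it gains by doing so. We bound the time to reach both goals, for arbitrary weights and from any initial assignment.

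Our main result (Theorem 1) is that, for $m>n$, RLS reaches an exact Nash equilibrium in expected time $O(nm\ln n\ln m)$. To our knowledge, no published polynomial bound for RLS is independent of the weights. For $m\ge2n$, an instance with exponentially spread weights needs time $\Omega(nm)$. In this range, the worst-case expected number of activations is therefore $nm^2$ up to logarithmic factors.

Our second result (Theorem 2) is that every load is within less than $w_{\max}$ of the average after expected time $O(\ln n+n^2w_{\max}/W)$. Together, the theorems answer the question about weighted balls posed in [1]. The unit-weight bound carries over for balance, but it does not carry over for equilibrium.

Sections 2 and 3 cover earlier work and the model. Section 4 states the theorems and introduces the main tool, and Section 5 collects two standard lemmas. Sections 6 and 7 prove the upper bounds, and Section 8 lists open problems.

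## 2 Related Work

From now on we speak of balls and bins. Three lines of work are relevant.

1. *Local Search.* Goldberg [2] introduced RLS for this game. For integer weights, he bounded the expected convergence time by a polynomial in $n$, $m$ and $w_{\max}$. For unit weights, Ganesh et al. [4] proved the bound $O(\ln^2 n+\ln n\cdot n^2/m)$. Berenbrink, Kling, Liaw and Mehrabian [1] obtained the tight bound $O(\ln n+n^2/m)$. Their coupling is built for identical balls, and we do not use it.

2. *Best Responses.* Suppose that every migrating ball picks a least loaded bin. Even-Dar, Kesselman and Mansour [5] showed that polynomially many moves suffice if balls are activated heaviest first or at random, while other orders can be much slower (see also [6]). Brucker, Hurink and Werner [7] bound the number of moves from a fullest to an emptiest bin by $O(m^2)$. These rules need global knowledge. Under RLS, a light ball may land on any sufficiently low bin and unsettle the heavy balls in it.

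3. *Concurrent Protocols.* In [8], all balls act at once and migrate with a damped probability. The weighted extensions [9, 10] concern approximate equilibria or have bounds that depend on the numerical weights.

We borrow several ideas. Settling balls in order of decreasing weight is familiar from [5, 7]. Our excess is a weighted form of the number of overloaded balls in [1]. Quadratic potentials appear in [2, 5], and exponential ones are standard in balanced allocation [12]. Geometrically decreasing weights on two bins are a common source of lower bounds (cf. [2, 5]). The main new ingredients are the submartingale in Lemma 12 and the charging argument in Lemma 13.

## 3 Model and Notation

There are $n\ge2$ bins and $m$ balls, and ball $j$ has real weight $w_j>0$. Let $W=\sum_jw_j$, $w_{\max}=\max_jw_j$ and $\varnothing=W/n$. A *configuration* assigns balls to bins. The *load* $\ell_i$ is the total weight in bin $i$.

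A move of ball $j$ from bin $i$ to bin $i'$ is *improving* if $\ell_{i'}+w_j<\ell_i$, and *neutral* if equality holds. A configuration without improving moves is an *equilibrium*. A configuration is *perfectly balanced* if $\max_i|\ell_i-\varnothing|<w_{\max}$. For unit weights this is the definition in [1].

**Protocol Description.** The balls have independent Poisson clocks of rate 1. On a ring, the ball samples a uniformly random bin and goes there if the move is improving. So every ball–bin pair is tried at rate $1/n$. All results hold both when neutral moves are performed and when they are not. "A ball *can move*" always refers to an improving move.

A move replaces two loads by two loads that lie between them and have the same sum. Hence $\sum_if(\ell_i)$ never increases when $f$ is convex. Likewise, for each $k$, the sum of the $k$ smallest loads never decreases and the sum of the $k$ largest never increases.

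**Additional Notation.** We write $(x)_+=\max\{x,0\}$. The *drift* of a function of the state is $1/n$ times the sum of its changes over all moves that the protocol would perform. All hidden constants are absolute.

## 4 Results and Proof Outline

**Theorem 1.** *Let $T$ be the first time at which RLS on $n$ identical bins is in an equilibrium.*

*(a) For all positive weights and every initial configuration, $\mathbb E[T]=O(n)$ if $m\le n$, and $\mathbb E[T]=O(nm\ln n\ln m)$ if $m>n$.*

*(b) For all $m\ge n$ there are weights and an initial configuration with $\mathbb E[T]\ge\frac n4\lfloor\frac{m-n}2\rfloor$.*

**Theorem 2.** *For all positive weights and every initial configuration, RLS on $n$ identical bins reaches perfect balance in expected time $O(\ln n+n^2w_{\max}/W)$.*

Both terms in Theorem 2 are needed already for unit weights [1]. We prove the lower bound of Theorem 1 right away.

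*Proof of Theorem 1(b).* Let $q=\lfloor(m-n)/2\rfloor$. Put one ball of weight 10 into each of the bins $3,\dots,n$. For $k=0,\dots,q$, create a pair of balls of weight $4^{-k}$. If $m-n$ is odd, add one ball of weight $4^{-q-1}$. Pair 0 is split between bins 1 and 2, and the remaining balls start in bin 1.

The balls lighter than pair $k$ weigh at most $\frac23 4^{-k}$ in total. So once pairs $0,\dots,k$ are all split, say at time $\tau_k$, they never move again. In particular no bin is ever empty, and bins $3,\dots,n$ never change.

Suppose that pair $k$ is the first unsplit pair. Then its bin is heavier than the other one by more than $4^{-k}$. Every ball of weight at most $4^{-k}$ can leave that bin, and none enters it. Thus $T\ge\tau_q$.

It also follows that, before $\tau_{k-1}$, pairs $0,\dots,k-1$ evolve independently of the lighter balls and dictate the direction in which those balls move. Given this evolution, the two balls of pair $k$ are independent and identically distributed. They therefore share a bin at time $\tau_{k-1}$ with probability at least $1/2$. In that case $\tau_k-\tau_{k-1}$ has mean $n/2$. Hence $\mathbb E[\tau_q]\ge qn/4$. ∎

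**Frozen Balls and the Excess.** The upper bound in Theorem 1 rests on the following bookkeeping. Initially all balls are *mobile*. Let

- $u$ be the minimum load,
- $w$ be the largest weight of a mobile ball,
- $M$ be the largest load of a bin that holds a mobile ball.

Define the *threshold* $\theta=u+w$ and the *gap* $g=M-\theta$. Whenever $g<0$, we declare the balls of weight $w$ *frozen* and update $w$ and $M$, repeating if necessary.

**Lemma 3.** *Frozen balls never move, and $M$ never increases.*

*Proof.* While only mobile balls move, a destination ends up with load at most $M$, so $M$ does not increase. When ball $j$ freezes, its bin has load at most $M<u+w_j$. That load stays below $u+w_j$ for as long as only mobile balls move. So no frozen ball can be the first frozen ball to move. ∎

Before time $T$ there is thus a mobile ball, and $g\ge0$. The *base* $b_i$ is the total frozen weight in bin $i$. A bin is *live* if $\ell_i\le M$ and *dead* otherwise. Dead bins never change again, and a least loaded bin is live. Let $\nu$ be the number of live bins.

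A *stage* is a maximal subinterval of $[0,T)$ on which $w$ and the set of live bins are constant. There are at most $m+n$ stages, and bases are constant within each. The mobile weight above level $x$ is
$$A(x)=\sum_i\big(\ell_i-\max\{x,b_i\}\big)_+ .$$
We call $A=A(\theta)$ the *excess*. Note that $A\le ng$.

**Lemma 4 (Excess Lemma).** *Within a stage, $A(x)$ is non-increasing both in $x$ and in time. If $x\ge\theta$, its drift is at most $-A(x)/n$.*

*Proof.* Monotonicity in $x$ is clear. Let ball $j$ move from $i$ to $i'$. Then $A(x)$ loses the part of $[\ell_i-w_j,\ell_i]$ above $x$ and gains the part of $[\ell_{i'},\ell_{i'}+w_j]$ above $x$. The second interval is no higher than the first.

If $\ell_i>x\ge\theta$, every mobile ball $j$ in bin $i$ can move to a least loaded bin. This reduces $A(x)$ by $\min\{w_j,\ell_i-x\}$. Summed over $j$, these amounts are at least the contribution of bin $i$ to $A(x)$. ∎

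So the excess halves in expected time $O(n)$. By Lemma 6 below, a stage contains $O(m\ln m)$ halvings, which leads to a total of $O(nm^2\ln m)$. Most of the work goes into removing the extra factor $m$.

When the gap is tiny, there is a group of *low* bins near $u$ and a group of *high* bins near $u+w$. A ball of weight about $w$ that jumps to a low bin turns it into a high bin. Light balls reach this bin no more often than they reach any one low bin. So it tends to fall behind the rising threshold and drop out of the high group. This lets us charge the time of a halving to the shrinking of one of the groups, or to bases close to $M$. Both kinds of charge can be bounded over the whole run.

## 5 Auxiliary Results

All stopping times below have finite mean, since the chain is finite and an equilibrium can be reached from every state. Part (a) of the next lemma is Dynkin's formula. Part (b) is the multiplicative drift bound (cf. [13]).

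**Lemma 5 (Drift).** *(a) The expected change of a function of the state between two stopping times equals the expected integral of its drift.*

*(b) Let $V\ge0$ be non-increasing and initially at most $v_1$. Suppose that its drift is at most $-\gamma V$ on a set $S$ of states. For $0<v_0\le v_1$, the expected time spent in $S$ with $V\ge v_0$ is at most $(1+\ln(v_1/v_0))/\gamma$.*

*Proof of (b).* Let $\varphi(v)=v/v_0$ for $v\le v_0$ and $\varphi(v)=1+\ln(v/v_0)$ otherwise. This function is increasing and concave. So $\varphi(V)$ never increases, and it has drift at most $-\gamma$ in the states in question. Apply (a). ∎

The next lemma is classical (see [11] for an algorithmic version).

**Lemma 6 (Integer Weights).** *Any weights can be replaced by integers in $\{1,\dots,m!\}$ without changing which moves are improving or neutral in any configuration.*

*Proof.* The type of a move is determined by the sign of $\sum_ja_jw_j$ for some $a\in\{-1,0,1\}^m$. For every such $a$, require $a\cdot v\ge1$ if this sum is positive and $a\cdot v=0$ if it is zero. A multiple of the weight vector satisfies the system. The system includes $v_j\ge1$ for all $j$, so it has a vertex. Multiply this vertex by the absolute value of the determinant of its defining equations. By Cramer's rule, the result is an integer vector with entries at most $m!$. ∎

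## 6 Analysis of RLS: Reaching an Equilibrium

We first dispose of the case of few balls.

**Lemma 7.** *If $m\le n$, then $\mathbb E[T]=O(n)$.*

*Proof.* Let $k$ be $m$ minus the number of nonempty bins. A ball that is alone moves only to an empty bin, so $k$ never increases. There are at least $k$ empty bins and at least $k$ balls that are not alone. Thus $k$ decreases at rate at least $k^2/n$. At $k=0$ we have an equilibrium, and $\sum_kn/k^2=O(n)$. ∎

From now on $m>n$, so $m\ge3$. By Lemma 6 we may assume that the weights are integers and that $B:=1+\log_2W=O(m\ln m)$. If $g\ne0$, then $g\ge1$ and $A\ge1$, and the configuration is not an equilibrium.

Each mobile ball $j$ has the *critical level* $u+w_j$, and each live bin $i$ has the critical level $b_i$. For as long as it exists, a critical level is at most $M$ and never decreases, even across stages. For each stage, let
$$\delta=\max\{1,\;M-\text{(highest critical level)}\},\qquad \varepsilon=\min\{w,\delta\}/m^6,$$
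both evaluated at its start. Call a state *final* if $g=0$, or if $mA(x)<M-x$ for some $x\in[M-w,M)$. We divide every stage into three phases, any of which is cut short if the stage ends.

- **Phase 1** lasts until $A\le\varepsilon$ or the state is final. It takes expected time $O(n\ln m)$ per stage (Lemma 8).
- **Phase 2** lasts until the state is final. It takes expected time $O(nm\ln n\ln m)$ over all stages together (Lemma 9).
- **Phase 3** is the rest of the stage. It takes expected time $O(n\ln m)$ per stage (Lemma 14).

There are at most $2m$ stages, so these three bounds and Lemma 7 prove Theorem 1(a).

### 6.1 Phase 1: Reaching a Small Excess

**Lemma 8.** *Phase 1 of a stage has expected length $O(n\ln m)$.*

*Proof.* Let $M_0$ be the initial value of $M$ and let $x_0=M_0-2\delta$. Put $V=A(\max\{\theta,x_0\})$, and $V=0$ once the stage ends. Initially $V\le\min\{2n\delta,mw\}\le2m^7\varepsilon$. By Lemmas 4 and 5(b), $V\le\varepsilon$ after expected time $O(n\ln m)$.

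Suppose that the stage is still running then. If $\theta\ge x_0$, we have $A\le\varepsilon$. Otherwise, the highest critical level at the start was at least $M_0-\delta>\theta$. It is therefore the base of a live bin, and so $M\ge M_0-\delta$. For $x=\max\{x_0,M-w\}$ we get
$$M-x\ge\min\{w,\delta\}>m\varepsilon\ge mA(x),$$
so the state is final. ∎

### 6.2 Phase 2: Reaching a Final State

**Lemma 9.** *The expected total length of Phase 2 over all stages is $O(nm\ln n\ln m)$.*

During Phase 2 we have $A\le\varepsilon$ and the state is not final. This forces $g<w$, as otherwise $x=M-w$ would show that it is final. Taking $x=\theta$ now gives $g\le mA$. In summary,
$$1\le A\le ng,\qquad 1\le g\le mA\le\min\{w,\delta\}/m^5.\tag{1}$$

Call a bin *low* if $\ell_i\le u+m^3g$. Call it *high* if it is live and $\ell_i\ge M-m^3g$. Let $R\ge1$ and $H\ge1$ be the numbers of low and high bins.

**Lemma 10.** *Fix a time in Phase 2, with values $u,M,g,R,H$.*

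*(a) For the rest of the stage, at most $R$ bins have load at most $u+m^2g$, and at most $H$ live bins have load at least $M-m^2g$.*

*(b) At any later time of this phase with gap $g'\le g/m^5$, we have $R'\le R$ and $H'\le H$.*

*Proof.* (a) If $R<n$, the $R+1$ smallest loads have sum greater than $(R+1)u+m^3g$. This sum never decreases. So the largest of them always exceeds $u+m^3g/n>u+m^2g$. The second claim is symmetric, because all moves are between live bins.

(b) Since $u+w\le u'+w\le M'\le M$, we have $u'\le u+g$ and $M'\ge M-g$. So the later low bins have load at most $u+2g$, and the later high bins have load at least $M-2g$. Apply (a). ∎

Call a state of Phase 2 *calm* if no high bin holds a mobile ball with weight in $(m^3g,\;w-2m^3g)$.

**Lemma 11.** *In each stage, Phase 2 spends expected time $O(n\ln n)$ in states that are not calm.*

*Proof.* Let $K=m^3$, $F(x)=\sum_i(x-\ell_i)_+$, and
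$$\Psi=\ln\frac{F(u+Kg)}{Kg}+\frac{\ln g}{K}.$$
Then $0\le\Psi\le\ln n+B/K$. Set $\Psi=-1$ once the phase ends.

Consider a move within the phase. Mark the new values by primes, and let $x=u+Kg$. We have $0\le u'-u\le g-g'$. Hence $u'+Kg'\le x$, and the weighted AM–GM inequality gives
$$x-u'\ge(K-1)g+g'\ge Kg\,(g'/g)^{1/K}.$$
The ratio $F'(z)/(z-u')$ is non-decreasing in $z>u'$. Therefore
$$\Psi'\le\ln\frac{F'(x)}{x-u'}+\frac{\ln g'}K\le\Psi+\ln\frac{F'(x)}{F(x)}\le\Psi .$$

If the state is not calm, the offending ball can move to any bin with load below $x$, and both new loads exceed $x$. If that bin contributes a fraction $\pi$ of $F(x)$, then $\Psi$ falls by at least $\pi$. The fractions sum to 1, so the drift is at most $-1/n$. Apply Lemma 5(a). ∎

**Rounds.** Let $t_1$ be the first calm time of Phase 2 of a stage. Given $t_k$, let $\sigma_k$ be the excess at that time, and let $t_{k+1}$ be the first calm time of the phase with $A\le\sigma_k/2$. *Round $k$* starts at $t_k$ and lasts until $A\le\sigma_k/2$ or the phase ends. Every calm time lies in a round, and a stage has at most $B$ rounds. An index $k$ denotes the value at time $t_k$.

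Let $L=\lceil7\log_2m\rceil$. By (1) and Lemma 10(b), for $k'\ge k+L$,
$$g_{k'}\le\sigma_k/m^6\le g_k/m^5,\qquad R_{k'}\le R_k,\qquad H_{k'}\le H_k.\tag{2}$$
Three quantities pay for round $k$.

- The round is *lossy* if $t_{k+L}$ does not exist or if $H_{k+L}<H_k$.
- Let $\rho_k=\ln(R_k/R_{k+L})\ge0$, with $\rho_k=0$ if $t_{k+L}$ does not exist.
- Let $s_k$ be the number of live bins with $b_i\ge\theta_k-m\sigma_k$.

**Lemma 12.** *Condition on the history up to $t_k$, and let $\Lambda=\Pr[\text{round }k\text{ is lossy}]+\mathbb E[\rho_k]+m^{-2}$. The expected length of round $k$ is $O\big(n(\Lambda+s_k/\nu)\big)$.*

*Proof.* In this proof $\sigma,g,R,H,\rho,s$ are the values of round $k$, whereas $u,\theta,A$ and the loads vary with time. Subtract $u_k$ from all loads and bases, so that $u=0$ and $\theta=w$ at time $t_k$.

Let $\tau=t_{k+L}$ if this time exists, and let $\tau$ be the end of the phase otherwise. The round is over by time $\tau$. By Lemmas 4 and 5(b), its expected remaining length is at most $2n$ at any moment.

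By (1) and Lemmas 4 and 10(a), the following facts hold for the rest of the stage.

1. At most $R$ bins have load at most $m^2g$, and at most $H$ live bins have load at least $w-\sigma$. Moreover, $u\le g$ and $m^2g<w/2<w-\sigma$.
2. We have $A(w)\le\sigma$.

Call a mobile ball *heavy* if its weight exceeds $\sigma$, and *light* otherwise. By Fact 2, a bin with a heavy ball has base below $w$ and load at most $w+\sigma$.

Let $h$ be $H$ minus the number of live bins with base above $w$. By Fact 1, $h\ge0$, and at most $h$ live bins have base at most $w$ and load at least $w$.

Suppose that $h\ge1$ and the round is not lossy. By (2), at time $\tau$ there are $H$ live bins with load at least $w+u(\tau)-\sigma/m^3$. At least $h$ of them have base at most $w$. So Fact 2 gives
$$u(\tau)\le\sigma/h+\sigma/m^3.\tag{3}$$

We measure the level of the low bins by an exponential potential. For $h\ge1$ and $a\in\{\sigma/h,\sigma\}$, define
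$$f(x)=\big(e^{-x/a}-e^{-m^2g/a}\big)_+,\qquad U=\frac1R\sum_if(\ell_i).$$
The function $f$ is convex and satisfies $f(x+z)\le e^{-z/a}f(x)$ for $z\ge0$. Hence $U$ never increases. By Fact 1, $0<U\le e^{-u/a}\le1$.

Since $m^2g/a\ge m^2/n>m+1$, we have $f(x)\ge(1-e^{1-m})e^{-x/a}$ for $x\le2a$. If the round is not lossy, then at time $\tau$ there are $R_{k+L}$ bins with load at most $u(\tau)+\sigma/m^3$. By (3) and $\sigma/m^3\le a/m^2$, this load is at most $2a$. So in this case
$$\ln\frac1{U(\tau)}\le\rho+\frac{u(\tau)}a+O(m^{-2}).\tag{4}$$

We split the states of the round into two cases and bound the time spent in each.

**Case 1: $h\ge1$, and some bin with load at least $\theta+\sigma/(4h)$ holds a heavy ball.**

Take $a=\sigma/h$. Let $\ell^*$ be the $H$-th largest live load, and define
$$y=(\ell^*-w)_+,\qquad X=\frac{e^{-y/a}}U,\qquad\Phi=\min\{(X-1)_+,15\}.$$
Thus $\Phi$ measures how far $\ell^*$ lags behind the low bins shifted up by $w$. Set $\Phi=15$ once the phase ends. All lower bounds on new values of $\Phi$ used below are at most 15, so they remain valid for a move that ends the phase.

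**Claim.** *While $X<8$, the drift of $\Phi$ is nonnegative. In a Case 1 state with $\Phi\le1/20$, it is at least $1/(20n)$.*

For the first part, we show that the moves of each ball $j$ have a nonnegative total effect. A move that does not increase $y$ does not decrease $X$. So suppose that some move of $j$ increases $y$.

This move raises the number of live loads above $w+y$ from $H-1$ to $H$. The source must therefore stay above $w+y$, and Fact 2 shows that $j$ is light. The destination thus has a load in $(w-\sigma,\,w+y]$ before the move. By Fact 1, only one live bin has such a load. So exactly one move of $j$ increases $y$, and it does so by at most $w_j$. With $q=1-e^{-w_j/a}$, the new value of $X$ is at least $(1-q)X$.

The same ball can move to every bin $i'$ with $f(\ell_{i'})>0$. Its source contributes nothing to $U$ before or after such a move. Put $\pi_{i'}=f(\ell_{i'})/(RU)$. The move multiplies $U$ by at most $1-q\pi_{i'}$, so the new value of $X$ is at least $(1+q\pi_{i'})X$, a number below 16.

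Since $\sum_{i'}\pi_{i'}=1$, these lower bounds on the changes of $X$ sum to zero. By convexity of $(X-1)_+$, the changes of $\Phi$ have a nonnegative sum.

For the second part, let $j$ be a heavy ball in a bin of load $w+\eta$, where $u+a/4\le\eta\le\sigma$. As just shown, no move of $j$ increases $y$. The ball can move to any bin with load $x<\eta$.

After this move, both new loads are at least $\eta$ and their sum is $x+\eta+w$. So both are at most $x+w$, and the larger one is at least $w/2$. By Fact 1, the new value of $y$ is at most $x$, and $RU$ falls by at least $f(x)-f(\eta)$. The new value of $X$ is therefore at least
$$(1+d)\max\{X,\;e^{-x/a}/U\},\qquad\text{where } d=\frac{f(x)-f(\eta)}{RU}.\tag{5}$$

If $e^{-u/a}/U\ge1.1$, the move to a least loaded bin raises $\Phi$ by at least $1/20$, and we are done.

Otherwise $f(\eta)/U\le1.1e^{-1/4}<0.9$. For each of the $R$ least loaded bins, with load $x$, define $d$ as in (5) and let $r=f(x)/U\le1.1$. If $d>0$, ball $j$ can move to this bin. The values $r$ have mean 1. Consequently,
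$$\sum d=1-\frac{f(\eta)}U\ge0.1,\qquad\sum dr=\frac1R\sum r^2-\frac{f(\eta)}U\ge0.1 .$$

- If $X\ge1$, each of these bins contributes a gain in $\Phi$ of at least $d$.
- If $X<1$, each contributes at least $(1+d)r-1$. This follows from (5) when $d>0$, and the expression is negative when $d\le0$.

The gains add up to at least $\sum d$ or $\sum dr$, respectively. This proves the claim.

Now stop $\Phi$ at time $\tau$ or when $X\ge8$, whichever comes first. The stopped value is always at most 15. Suppose that the round is not lossy.

- If $X\ge8$ at the stop, then $1/U(\tau)\ge8>e^2$. By (3) and (4), $1\le\rho+O(m^{-2})$.
- Otherwise we stop at $\tau$, where $y\ge u(\tau)-\sigma/m^3$. By (4), $\ln X\le\rho+O(m^{-2})$.

Either way the stopped value is $O(\rho+m^{-2})$. Its overall expectation is therefore $O(\Lambda)$.

By the claim and Lemma 5(a), the expected time in Case 1 before $\Phi$ first exceeds $1/20$ is $O(n\Lambda)$. The stopped process is a nonnegative submartingale, so it exceeds $1/20$ with probability $O(\Lambda)$. After that, the round lasts at most $2n$ more in expectation. The total for Case 1 is $O(n\Lambda)$.

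**Case 2: all other states of the round.**

Here $A>\sigma/2$, and bins with a heavy ball contribute at most $\sigma/4$ to $A$. Let $S$ be the set of the other bins with a positive contribution. They contribute at least $\sigma/4$ in total.

A bin in $S$ has load above $w$ and holds no heavy ball, so its base exceeds $w-m\sigma$. Thus this case occurs only if $s\ge1$. A bin that is least loaded at time $t_k$ is not counted by $s$, so $s\le\nu-1$. Also, $(\nu-H)+h\ge\nu-s$ by the definition of $h$.

Suppose first that $\nu-H\ge(\nu-s)/2$. By Fact 1, at least $\nu-H$ live bins have load below $w-\sigma$. Every mobile ball $j$ in a bin $i\in S$ can move to each of them, and this reduces $A$ by at least $\min\{w_j,\ell_i-\theta\}$. The drift of $A$ is thus at most $-(\nu-H)\sigma/(4n)$. So the expected time in Case 2 is at most $8n/(\nu-s)$.

Otherwise $h\ge(\nu-s)/2$. Take $a=\sigma$, and set $U=0$ once the phase ends. The mobile balls in $S$ weigh at least $\sigma/4$ in total, and each can move to every bin with $f>0$. Since $1-e^{-w_j/\sigma}\ge w_j/(2\sigma)$ for light balls, the drift of $U$ is at most $-U/(8n)$.

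Let $z=\mathbb E[1-U(\tau)]$. By (3) and (4), $z\le1/h+O(\Lambda)$. The expected time in Case 2 with $U\ge1/2$ is at most $16nz$. The probability that $U$ falls below $1/2$ by time $\tau$ is at most $2z$, and then at most $2n$ more time is needed in expectation. The total is $O(n\Lambda+n/(\nu-s))$.

Finally, $1\le s\le\nu-1$ implies $1/(\nu-s)\le2s/\nu$. This completes the proof. ∎

It remains to add up the charges. The following bounds hold for every run of the process.

**Lemma 13.** *Summing over all rounds of all stages:*

*(a) $\sum\rho_k\le2mL\ln n$.*

*(b) $\sum s_k/\nu\le B(1+\ln n)$.*

*(c) The number of lossy rounds is $O(mL\ln n)$.*

*Proof.* (a) Within a stage, the sum telescopes along each residue class of $k$ modulo $L$.

(b) Suppose that bin $i$ is counted by $s_k$. Then $M-b_i\le g_k+m\sigma_k\le2m\sigma_k$. Any later stage in which $i$ is live has $\delta\le2m\sigma_k$. By (1), its rounds start with excess at most $\sigma_k/2$. The same holds for later rounds of the current stage. So each bin is counted at most $B$ times in the whole run.

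Order the bins by decreasing lifetime. While the $r$-th bin is live, $\nu\ge r$. The sum is therefore at most $B\sum_{r\le n}1/r$.

(c) Call round $k$ *exceptional* if $t_{k+2L}$ does not exist or if $H_{k+2L}<H_k/2$. By (2), a stage has at most $1+\log_2n$ exceptional rounds in each residue class modulo $2L$. This gives $O(mL\ln n)$ exceptional rounds in total.

Let round $k$ be lossy and not exceptional, and write $H=H_k$ and $\gamma=g_{k+L}$. Let $\mu$ be the mean of the $H$ largest live loads. It never increases, even across stages, as long as $H$ bins are live. Since $H_{k+L}<H$, we have $\mu<M_{k+L}-m^2\gamma$ from time $t_{k+L}$ on.

The state at time $t_{k+2L}$ is calm. So each high bin then holds a mobile ball of weight at least $w-2m^3g$, or holds mobile weight at most $m^4g$ in total. Either that ball or the bin itself has a critical level $c\ge M-m^5g$. At this time $m^5g\le\gamma$ by (2), and $M\ge M_{k+L}-\gamma$. We have thus found at least $H/2$ distinct balls or bins whose critical levels satisfy
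$$M-c\le\gamma\le c-\mu.\tag{6}$$
For each such object $o$, charge $2/H$ to the pair $(H,o)$. The round distributes a total charge of at least 1.

The inequalities (6) persist while $o$ has a critical level and $H$ bins are live. In any later stage where this is so, $\delta\le\gamma$. Throughout its Phase 2 we then have
$$m^3g<\delta\le c-\mu\le M-\mu,$$
so fewer than $H$ bins are high. Hence $(H,o)$ is charged in only one stage.

Within that stage it is charged by at most $2L$ rounds, because $H_{k'}\le H_{k+L}<H$ for all $k'\ge k+2L$. The total charge is at most $2L(m+n)\sum_{H\le n}2/H=O(mL\ln n)$. ∎

*Proof of Lemma 9.* By Lemma 11, the states that are not calm take expected time $O(nm\ln n)$ in total. For the calm states, sum Lemma 12 over the at most $2mB$ rounds and take expectations. By Lemma 13, the result is
$$O\big(n\,(mL\ln n+B/m+B\ln n)\big)=O(nm\ln n\ln m).\qquad∎$$

### 6.3 Phase 3: Finishing the Stage

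**Lemma 14.** *From a final state, the stage ends in expected time $O(n\ln m)$.*

*Proof.* Suppose first that $g=0$. Then the stage ends as soon as $u$ increases. Until then, the number $k$ of bins with load $u$ never increases. Before time $T$, some ball has an improving move. It can move to each of these $k$ bins, and both new loads exceed $u$. So $k$ decreases at rate at least $k/n$, and the expected time is at most $n(1+\ln n)$.

Now suppose that $mA(x)<M-x$ for some $x\in[M-w,M)$. The bases cut $(x,M)$ into at most $n+1\le m$ open intervals. One of them, $(x',x'')$, is longer than $A(x)$. Call a bin *lower* if $b_i\le x'$ and *upper* if $b_i\ge x''$. Every bin is of one of these types.

For the rest of the stage, lower bins have load at most $x'+A(x)<x''$. So no ball moves from a lower bin to an upper bin. Since $u\le M-w\le x$, a least loaded bin is lower, and every mobile ball in an upper bin can move there.

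After expected time at most $n(1+\ln m)$, no upper bin holds a mobile ball, and so $M<x''$. The bin that attained $M$ at the start of the phase is upper. It is now dead, so the stage has ended. ∎

## 7 Analysis of RLS: Reaching Perfect Balance

We now prove Theorem 2. Scale the weights so that $w_{\max}=1$, and write $x_i=\ell_i-\varnothing$. We must reach $\max_i|x_i|<1$ in expected time $O(\ln n+n/\varnothing)$. This follows by applying the next three lemmas in turn.

**Lemma 15.** *After expected time $O(\ln n)$ we have $Q:=\sum_ix_i^2<8n$.*

*Proof.* Moving ball $j$ from $i$ to $i'$ reduces $Q$ by $2w_j(\ell_i-\ell_{i'}-w_j)$. So the drift of $Q$ is at most $-2Z$, where
$$Z=\frac1n\sum_{i,i'}\ell_i(\ell_i-\ell_{i'}-1)_+ .$$
Jensen's inequality in $i'$ gives $Z\ge\sum_i\ell_i(x_i-1)_+$. Jensen's inequality in $i$ gives $Z\ge\sum_{i'}\varnothing(-x_{i'}-1)_+$. Since $x_i\ge-\varnothing$, it follows that
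$$2Z\ge\tfrac12\sum_i(|x_i|+\varnothing)(|x_i|-1)_+ .$$

If $Q\ge8n$, the bins with $|x_i|\ge2$ contribute at least $Q/2$ to $Q$. Hence $2Z\ge(Q+\varnothing\sqrt Q)/8$. By concavity, $\ln(\sqrt Q+\varnothing)$ then has drift at most $-1/16$. This function always lies between $\ln\varnothing$ and $\ln((n+1)\varnothing)$. Apply Lemma 5(a). ∎

**Lemma 16.** *If $Q<8n$, then $\max_i|x_i|<6$ after expected time $O(\ln n)$.*

*Proof.* As $Q$ never increases, there are always at least $n/2$ *central* bins, meaning bins with $|x_i|\le4$. The potential $V=\sum_i(|x_i|-5)_+$ never increases, and $V\le Q/20\le n$.

Let $x_i=5+z$ with $z>0$. Every ball $j$ of bin $i$ can move to every central bin, which reduces $V$ by $\min\{w_j,z\}$. For each central bin these amounts sum to at least $z$, because $\ell_i\ge z$.

Let $x_i=-5-z$ with $z>0$. Every ball $j$ of a central bin can move to bin $i$, with the same reduction. Each central bin has load at least $\varnothing-4\ge z$, so again the amounts sum to at least $z$.

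The drift of $V$ is thus at most $-V/2$. By Lemma 5(b), $V<1$ after expected time $O(\ln n)$. ∎

**Lemma 17.** *If $\max_i|x_i|<6$, then perfect balance is reached in expected time $O(n/\varnothing)$.*

*Proof.* Let $D=\sum_i(x_i)_+=\sum_i(-x_i)_+$, which never increases. We first bound the time during which some $x_i\ge1$. In such states $D\ge1$.

Let $r(\beta)$ be the number of bins with $x_i\le-\beta$. With $\beta$ ranging over $1,\frac12,\frac14,\dots$ in the sums,
$$D=\int_0^6r(t)\,dt\le5\sum_\beta\beta\,r(\beta),\qquad\sum_\beta\sqrt\beta<4 .$$
So some such $\beta$ satisfies $r(\beta)\ge D/(20\sqrt\beta)$.

Fix $\beta$ and $d\in\{1,2,4,\dots\}$. Consider the states in which some $x_i\ge1$, this inequality holds, and $d\le D<2d$. The potential $V=\sum_i(x_i-1+\beta)_+$ never increases. It is always at most $D$, and it is at least $\beta$ in these states.

Let $x_i=1-\beta+z$ with $0<z<6$. Then $\ell_i\ge\varnothing$. Each ball $j$ of bin $i$ can move to each of the $r(\beta)$ bins, which reduces $V$ by $\min\{w_j,z\}\ge w_jz/6$. So the drift of $V$ is at most $-\varnothing\, r(\beta)V/(6n)$.

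Apply Lemma 5(b) from the first time at which $D<2d$. The expected time in these states is at most
$$\frac{120n}{\varnothing}\cdot\frac{\sqrt\beta}{d}\Big(1+\ln\frac{2d}\beta\Big).$$
The sum over all $\beta$ and $d$ is $O(n/\varnothing)$.

For the time during which some $x_i\le-1$, let $r(\beta)$ count the bins with $x_i\ge\beta$, and use $V=\sum_i(-x_i-1+\beta)_+$. Each of these $r(\beta)$ bins has load at least $\varnothing$. Each of their balls $j$ can move to any bin with $x_i=-1+\beta-z$, where $z>0$, which reduces $V$ by $\min\{w_j,z\}$. The same drift bound and the same sum follow. ∎

## 8 Conclusion

On identical bins with $m\ge2n$, the worst-case expected time for RLS to reach an equilibrium with weighted balls is $nm$, up to a factor $O(\ln n\ln m)$. The expected time to perfect balance obeys the unit-weight bound, with $W/w_{\max}$ in place of $m$.

Three questions remain. The first is whether the two logarithmic factors can be removed. The second concerns polynomially bounded integer weights, which our lower bound does not address in general: is the time to equilibrium then polynomial in $n$ and $\ln m$? The third is to understand weights on sparse networks, where a ball cannot always sample a least loaded bin and the Excess Lemma no longer applies.
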